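# Crystallization of Optimal Centroidal Voronoi Tessellations in Hyperbolic 4-Space at One Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gersho conjectured that the cells of an optimal centroidal Voronoi tessellation are asymptotically congruent. We prove the analogous statement in four-dimensional hyperbolic geometry, for the squared distance and at the density of one generator per volume $4\pi^2/3$. On a closed hyperbolic 4-manifold $M$, any $\chi(M)$ generators have energy at least $\chi(M)$ times the second moment of the regular 120-cell with dihedral angle $2\pi/3$. Equality holds exactly for the tessellation by these 120-cells, and it occurs on manifolds of arbitrarily large injectivity radius. The number of defects is bounded linearly by the excess energy. The proof makes no assumption on the symmetry or combinatorics of the competitors. The Euclidean conjecture remains open.

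**Classification.** 52C17, 52C22, 52C35, 51M10, 82D25.

## 1. Introduction

Let $M$ be a compact Riemannian manifold and $Y\subset M$ a set of $n$ *generators*. Its quantization energy is
$$E(Y)=\int_M \operatorname{dist}^2(z,Y)\,dz. \tag{1}$$
The Voronoi diagram of a minimizer with $n$ fixed is an *optimal centroidal Voronoi tessellation* (CVT). For flat domains, Gersho [11] predicted that the optimal cells become congruent to a single space-filling polytope as $n\to\infty$.

In the plane this polytope is the regular hexagon, by the work of Fejes Tóth [10] and Gruber [12, 13]. In higher dimensions the known optimality results restrict the competitors:

- The body-centered cubic lattice is optimal among lattices in $\mathbb R^3$ [2, 16].
- The same lattice is locally stable under periodic deformations [1].
- The lattice $D_4$ is optimal among lattices in $\mathbb R^4$ [15].

Choksi and Lu [5] bounded the number of faces of the optimal cells in $\mathbb R^3$. They also argued that (1) is an especially promising energy for which to prove crystallization beyond the plane.

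Here we prove such a crystallization theorem, with unrestricted competitors, in hyperbolic space $\mathbb H^4$. It concerns one specific density, since hyperbolic space has no dilations. To our knowledge, it is the first determination of the ground state of (1) in a space of infinite volume and dimension greater than two.

The boundary of a large hyperbolic domain is never negligible. We therefore work on closed quotients, which play the role of flat tori; compare the treatment of hyperbolic packings in [4]. A statement in $\mathbb H^4$ itself follows as Corollary 2.2.

## 2. Earlier work and the main theorem

### 2.1. Counting faces versus comparing simplices

Gruber's planar argument bounds the energy of a cell in terms of its area and number of sides, and then applies Euler's formula. In higher dimensions the best polytope with a given number of facets is generally unknown. Euler's formula also no longer bounds the mean number of facets.

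We compare the dual Delaunay simplices with a regular simplex instead. This comparison underlies the packing bounds of Rogers [18] and Böröczky [3], and the covering bound of Coxeter, Few and Rogers [9]. Böröczky's bound shows that our crystal is a densest packing. Conway and Sloane [7] conjectured a simplex bound for Euclidean quantizers, and our inequality is a hyperbolic counterpart of their conjecture. A related compact problem, the least volume of a 4-polytope with 120 facets containing a given ball, was recently solved in [19].

Our proof integrates by parts over the Voronoi faces of every dimension, weighting each face by the volume of its dual simplex. Recursion over faces is a classical way to compute moments of polytopes [6]. Here we choose the integrands so that every step leaves a nonnegative remainder, even when a simplex does not contain its circumcenter.

### 2.2. The crystal

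Let $\phi=(1+\sqrt5)/2$, and define $R$ by $\cosh R=\phi$. We use the following known facts.

- The regular simplex of edge $2R$ in $\mathbb H^4$ has dihedral angle $2\pi/5$. Its copies form the honeycomb $\{3,3,3,5\}$ [8], whose vertex set we call $\Lambda$.
- The Voronoi cell $\mathcal C$ of $\Lambda$ is a regular 120-cell with dihedral angle $2\pi/3$. It consists of $14400$ Coxeter simplices of volume $\pi^2/10800$ [14], so $|\mathcal C|=4\pi^2/3$.
- A closed hyperbolic 4-manifold $M$ has volume $\frac{4\pi^2}{3}\chi(M)$. It has finite covers of arbitrarily large injectivity radius, because its fundamental group is residually finite [17].
- By Selberg's lemma [17], the symmetry group of $\Lambda$ has torsion-free subgroups of finite index. Hence $\Lambda$ descends to closed manifolds of arbitrarily large injectivity radius.

Let $E_*$ denote the integral over $\mathcal C$ of the squared distance to its center.

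### 2.3. Statement of the results

For $Y\subset M=\mathbb H^4/\Gamma$, let $\tilde Y\subset\mathbb H^4$ be its lift. Voronoi cells are always taken in $\mathbb H^4$.

The geodesic ray from a generator $y$ in the direction $u\in S^3$ leaves the cell of $y$ at some distance $\rho(y,u)$. For almost every $u$ it leaves through a unique facet. Let $d(y,u)$ be the distance from $y$ to the hyperplane of that facet. Define $\rho_*$ by $\cosh^2\rho_*=\phi^2/0.695$, and define the *defect*
$$\Delta(y)=\int_{S^3}\Big(\min\{1,(d(y,u)-R)^2\}+\mathbf 1_{\{\rho(y,u)>\rho_*\}}\Big)\,du .$$

Let $L>0$ and $0<\varepsilon<R/4$. We call $y$ *$(L,\varepsilon)$-crystalline* if there is a congruent copy $\Lambda'$ of $\Lambda$ with the following property. Each point of $\tilde Y$ or of $\Lambda'$ in the ball $B(y,L)$ lies within $\varepsilon$ of exactly one point of the other set.

**Theorem 2.1.** *There are universal constants $\lambda,\kappa>0$ such that the following hold for every closed hyperbolic 4-manifold $M$ and every set $Y\subset M$ of $n\ge1$ points.*

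*(i) We have*
$$E(Y)\ \ge\ \chi(M)E_*+\lambda\big(\chi(M)-n\big)+\kappa\sum_{y\in Y}\Delta(y). \tag{2}$$

*(ii) If $n\le\chi(M)$, then $E(Y)\ge\chi(M)E_*$. Equality holds if and only if $\tilde Y$ is congruent to $\Lambda$.*

*(iii) If $n=\chi(M)$, then at most $C(L,\varepsilon)\,(E(Y)-nE_*)$ generators fail to be $(L,\varepsilon)$-crystalline. The constant is independent of $M$ and $Y$.*

Thus, on every manifold to which $\Lambda$ descends, every optimal CVT with $\chi(M)$ generators consists of congruent regular 120-cells.

**Corollary 2.2.** *Let $Z\neq\Lambda$ be obtained from $\Lambda$ by deleting finitely many points and inserting at most as many. Then*
$$\int_{\mathbb H^4}\big(\operatorname{dist}^2(z,Z)-\operatorname{dist}^2(z,\Lambda)\big)\,dz>0 .$$

Section 3 derives (i) from two lemmas, and Section 4 proves the remaining statements. The two lemmas are proved in Section 5.

## 3. The energy inequality: proof of Theorem 2.1(i)

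### 3.1. Notation

We use the hyperboloid model $\mathbb H^4\subset\mathbb R^{4,1}$. For $z\in\mathbb H^4$, put
$$\rho=\operatorname{dist}(z,\tilde Y),\qquad h=\cosh\rho,\qquad x=1-\phi^2/h^2 .$$
Then $x\in[-\phi,1)$ increases with $\rho$. The radius $R$ corresponds to $x=0$, and $\rho_*$ corresponds to $x_*=0.305$.

For a Euclidean $k$-simplex $T$, let $r=r(T)$ be its squared circumradius. Let $T_0,\dots,T_k$ be the facets opposite its vertices, and let $\beta_0,\dots,\beta_k$ be the barycentric coordinates of its circumcenter. Some $\beta_i$ may be negative. For a function $f$ of $(k-1)$-simplices, set
$$\bar f(T)=\sum_i\beta_if(T_i).$$

The generators nearest to $z$ lie in the affine hyperplane $\langle\cdot,z\rangle=-h$, on which the Lorentz form is Euclidean. Call $Y$ *generic* if these generators are affinely independent for every $z$, and if none of the simplices they span has $r=\sinh^2\rho_*$. Each Voronoi face $F$ of codimension $k$ then has a dual Euclidean $k$-simplex $T_F$.

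A pair $(x,T)$ is *admissible* if $x\le x_*$ and $1+r(T)\le\phi^2/(1-x)$, with equality in the last condition when $\dim T=4$. We shall see that $(x,T_F)$ is admissible at every point of $F\cap\{x\le x_*\}$.

For the $k$-simplices of $\Lambda$, the squared circumradius is $r_k=2k\phi/(k+1)$. Put
$$P_k=1+r_k,\qquad p_k=P_k/\phi^2,\qquad x_k=1-1/p_k,\qquad \nu_k=(4-k)/2 .$$
In particular $x_1=0$ and $x_4<x_*$. For $f=f(x,T)$ with $\dim T=k$, define
$$I_k[f]=\binom4k^{-1}\sum_{\operatorname{codim}F=k}|T_F|\int_{F\cap\{x\le x_*\}}h^{k-5}f(x,T_F),$$
where faces are counted modulo $\Gamma$. For $k\le3$, define
$$D_kf=\frac1{P_k}\Big[(1+r)f+\frac{\phi^2-(1+r)(1-x)}{\nu_k}\,\partial_xf\Big].$$

### 3.2. Two lemmas

**Lemma 3.1.** *Let $Y$ be generic and $1\le k\le3$. Let $f$ be Lipschitz in $x$, with $f(x_*,T)\ge0$ whenever $(x_*,T)$ is admissible. Then*
$$I_k[D_kf]\ge P_k^{-1}I_{k+1}[\bar f].$$
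*Equality holds if $x<x_*$ throughout $\mathbb H^4$.*

Given real numbers $\lambda$ and $\mu$, define $g(x)$ by
$$\tanh^4\!\rho\;g(x)=C_0\Big(\frac{\lambda}{2\pi^2}+\int_0^\rho(t^2-\mu)\sinh^3t\,dt\Big),\qquad C_0=\frac{2(0.85)^{5/2}}{\phi^{5}}. \tag{3}$$

**Lemma 3.2.** *There are $\mu\in\mathbb R$, constants $\lambda,\kappa_0>0$, and functions $f_1,f_2,f_3$, Lipschitz in $x$, with the following properties. All pairs $(x,T)$ below are admissible.*

*(a) For a segment with $r=\sinh^2d$,*
$$\tanh^4\!\rho\,(g-D_1f_1)\ge\kappa_0\min\{1,(d-R)^2\}.$$
*Moreover $\tanh^4\!\rho\;g\ge\kappa_0$ when $\rho>\rho_*$.*

*(b) $\bar f_1\ge D_2f_2$, $\ \bar f_2\ge D_3f_3$, and $\bar f_3\ge0$.*

*(c) $f_k(x_*,T)\ge0$ for $k=1,2,3$.*

*(d) On the simplices of $\Lambda$ we have $g=D_1f_1$, and equality holds throughout (b).*

### 3.3. Proof of (2)

Set $\mathcal L(Y)=E(Y)-\mu|M|+\lambda n$. Polar coordinates in each cell give
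$$C_0\,\mathcal L(Y)=\sum_{y\in Y}\int_{S^3}\tanh^4\!\rho\;g\;du,\qquad \rho=\rho(y,u).$$

Suppose first that $Y$ is generic. On a facet at distance $d$ from $y$, solid angle and area are related by $du=\sinh d\,\sinh^{-4}\!\rho\,dA$. Each facet belongs to two cells, and its dual segment has length $2\sinh d$. Hence
$$\sum_y\int_{\{\rho\le\rho_*\}}\tanh^4\!\rho\;D_1f_1\,du=4I_1[D_1f_1].$$
By Lemma 3.1 and Lemma 3.2(b, c),
$$I_1[D_1f_1]\ \ge\ \frac{I_2[D_2f_2]}{P_1}\ \ge\ \frac{I_3[D_3f_3]}{P_1P_2}\ \ge\ \frac{I_4[\bar f_3]}{P_1P_2P_3}\ \ge\ 0 .$$
Lemma 3.2(a) now yields
$$\mathcal L(Y)\ge\kappa\sum_y\Delta(y),\qquad\kappa=\kappa_0/(2C_0). \tag{4}$$

For arbitrary $Y$, pass to a finite cover whose injectivity radius exceeds $1+\max\rho$. This multiplies both sides of (4) by the degree. In the cover, the generators nearest to any point are lifts of distinct points, so they can be moved independently. Almost every small perturbation is therefore generic. The left side of (4) is continuous in $Y$, and the right side is lower semicontinuous by Fatou's lemma. So (4) holds for every $Y$.

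Finally, apply the computation to a closed manifold carrying $\Lambda$. There $x\le x_4<x_*$, so Lemma 3.2(d) gives $\mathcal L=0$. That is, $\mu|\mathcal C|=E_*+\lambda$. Since $|M|=\chi(M)|\mathcal C|$, inequality (4) is (2). ∎

## 4. Rigidity and defects: proof of Theorem 2.1(ii) and (iii)

**Claim 1.** *A locally finite set $Z\subset\mathbb H^4$ with $\Delta\equiv0$ is congruent to $\Lambda$.*

Every cell lies within distance $\rho_*$ of its generator, and every facet is at distance $R$. In particular, $Z$ is $2R$-separated.

The generators nearest to a Voronoi vertex lie on a sphere in a Euclidean 4-space. Its squared radius is at most $\sinh^2\rho_*<2\phi$. Their squared Euclidean distances from one another are at least $4\sinh^2R=4\phi$. Their radius vectors thus make pairwise obtuse angles, so there are at most five of them.

Exactly five cells therefore meet at each vertex, and any two of these share a facet. Hence every Delaunay cell is a regular simplex of edge $2R$. Adjacent simplices are mirror images of each other, so one simplex determines the whole tessellation. This proves the claim.

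*Proof of (ii).* The inequality follows from (2). Equality forces $\Delta\equiv0$, and Claim 1 applies. Conversely, if $\tilde Y$ is congruent to $\Lambda$, then $n=|M|/|\mathcal C|=\chi(M)$ and $E(Y)=nE_*$. ∎

**Claim 2.** *There is $\delta_0>0$ such that, if $\Delta(y)<\delta_0$, no other point of $\tilde Y$ lies within distance $R$ of $y$.*

If there were such a point, every direction $u$ in a cap of fixed size around it would satisfy $d(y,u)\le\rho(y,u)\le3R/4$. This bounds $\Delta(y)$ from below.

**Claim 3.** *Given $L$ and $\varepsilon$, there are $L'$ and $\delta\in(0,\delta_0)$ such that $y$ is $(L,\varepsilon)$-crystalline whenever $\Delta<\delta$ on $\tilde Y\cap B(y,L')$.*

Otherwise, take counterexamples with $L'=j$ and $\delta=1/j$, all centered at one point. By Claim 2, a subsequence converges locally to a nonempty $R$-separated set $Z$.

Fix $z\in Z$. For almost every direction, either $\rho$ and $d$ converge to their values for $Z$, or $\rho\to\infty$. By Fatou's lemma the second alternative has measure zero, and $\Delta(z)=0$. Claim 1 shows that $Z$ is a copy of $\Lambda$, which is a contradiction.

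*Proof of (iii).* By (2), at most $(E(Y)-nE_*)/(\kappa\delta)$ generators have $\Delta\ge\delta$. The remaining generators are $R$-separated, so only boundedly many of them lie within distance $L'$ of any given point. Now apply Claim 3. ∎

*Proof of Corollary 2.2.* The integrand has compact support. Perform the same modification on a manifold carrying $\Lambda$ whose injectivity radius is sufficiently large. The integral equals $E(Y)-\chi(M)E_*$, which is nonnegative by (ii). If it vanished, $\tilde Y$ would be a copy of $\Lambda$ sharing a Delaunay simplex with $\Lambda$. This would force $Z=\Lambda$. ∎

## 5. Proofs of the two lemmas

### 5.1. Proof of Lemma 3.1

Let $F$ be a face of dimension $m=4-k$, and let $T=T_F$ have vertices $y_i$. Let $o$ be the point of $\operatorname{aff}T$ that is Lorentz-orthogonal to the direction space of $T$. Since $-1=\langle o,o\rangle+|y_i-o|^2$, this point is the circumcenter, and $\langle o,o\rangle=-(1+r)$.

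On the totally geodesic subspace spanned by $F$ we have $h=-\langle z,o\rangle$. This is $\sqrt{1+r}$ times the hyperbolic cosine of the distance to a point. Consequently
$$|\nabla h|^2=h^2-(1+r),\qquad \operatorname{div}\nabla h=mh .$$
The first identity gives admissibility. Since $dx/dh=2\phi^2h^{-3}$, the two identities give
$$\operatorname{div}\big(h^{-m}f\,\nabla h\big)=mP_k\,h^{-m-1}D_kf. \tag{5}$$

Let $F'$ be a facet of $F$. Its dual simplex $T'$ has one additional vertex $y_i$; let $o'$ be its circumcenter. The outer unit normal $N$ of $F$ along $F'$ is the unit vector parallel to $T'$, orthogonal to $T$, and pointing toward $y_i$. Therefore
$$\langle\nabla h,N\rangle=-\langle o,N\rangle=\langle o'-o,N\rangle .$$
This is the signed height of $o'$ above $T$, so
$$|T|\,\langle\nabla h,N\rangle=(k+1)\,|T'|\,\beta_i .$$

Integrate (5) over $F\cap\{x\le x_*\}$, multiply by $|T|$, and sum over $F$. The flux through $\{x=x_*\}$ is nonnegative, and it is absent if $x<x_*$ everywhere. The identity $(4-k)\binom4k=(k+1)\binom4{k+1}$ completes the proof. ∎

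The rest of this section proves Lemma 3.2.

### 5.2. Two facts about simplices

Let $s=s(T)$ be the mean squared distance from the vertices of $T$ to their centroid. For a $k$-simplex, put
$$\alpha=\frac{r-r_k}{P_kp_k},\qquad\sigma=\frac{r_k-s}{P_kp_k},\qquad\omega_k=p_k(1-x),\qquad\alpha_k^*=\frac{x-x_k}{\omega_k}.$$
Since $0\le s\le r$, admissible pairs satisfy
$$\alpha+\sigma\ge0,\qquad\alpha\le\alpha_k^*,\qquad\sigma\le r_k/(P_kp_k). \tag{6}$$
For $k=1$ we have $\sigma=-\alpha$, and for $k=4$ we have $\alpha=\alpha^*_4$. In these variables,
$$D_kf=(1+p_k\alpha)f+\nu_k^{-1}(x-x_k-\omega_k\alpha)\,\partial_xf .$$

Set $q_1=0$ and $e_1=1$. For $k\ge2$, set
$$q_k=(1-k^{-2})\,p_k^2/p_{k-1}^2,\qquad e_k=p_k+q_ke_{k-1}.$$
Rounded to six decimals, the constants are as follows.

| $k$ | $x_k$ | $p_k$ | $q_k$ | $e_k$ |
|---|---|---|---|---|
| 1 | 0 | 1 | 0 | 1 |
| 2 | 0.170820 | 1.206011 | 1.090847 | 2.296859 |
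| 3 | 0.236068 | 1.309017 | 1.047214 | 3.714319 |
| 4 | 0.270510 | 1.370820 | 1.028115 | 5.189568 |

**Fact 1.** *For every simplex of dimension $k\ge2$,*
$$\sum_i\beta_i\,\sigma(T_i)=q_k\Big(-\alpha+\frac{k+1}{k-1}(\alpha+\sigma)\Big). \tag{7}$$

Place the origin at the circumcenter. Let $v_i$ be the vertices and $G$ their centroid. Then
$$s=r-|G|^2,\qquad s(T_i)=r-|(k+1)G-v_i|^2/k^2 .$$
Since $\sum\beta_iv_i=0$,
$$\sum_i\beta_is(T_i)=(1-k^{-2})\,r-(1+k^{-1})^2(r-s),$$
which is (7).

**Fact 2.** *For every triangle,*
$$\sum_i\beta_i\,\sigma(T_i)_+^2\ge q_2^2\,\sigma_+^2. \tag{8}$$

Let $s_0\le s_1\le s_2$ be the values of $s$ on the three sides. Their mean is $3s/4$. With $H(t)=(\phi-t)_+^2$, inequality (8) reads $\sum\beta_iH(s_i)\ge H(3s/4)$. The function $H$ is convex and nonincreasing.

If the triangle is not obtuse, then all $\beta_i\ge0$. Also $\sum\beta_is_i\le3s/4$, by the formula above. Jensen's inequality gives the result.

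If the triangle is obtuse, let $A_i$ be its angles, so that $A_2>\pi/2$. Then $\beta_0=\frac12(1-\cot A_1\cot A_2)\ge\frac12$, and likewise $\beta_1\ge\frac12$. Hence
$$\sum_i\beta_iH(s_i)=H(s_2)+\sum_{i=0,1}\beta_i\big(H(s_i)-H(s_2)\big)\ge\frac{H(s_0)+H(s_1)}2\ge H(3s/4).$$

### 5.3. Construction of the functions $f_k$

Let $\tilde g$ equal $g$ on $[0,x_*]$, and equal the tangent line $g(0)+g'(0)x$ for $x<0$. Start from $a_0=\tilde g$ and $c_0=0$. For $k=1,2,3$, writing $\xi=x_k+u(x-x_k)$, define
$$\begin{aligned}
a_k(x)&=\int_0^1a_{k-1}(\xi)\,\nu_ku^{\nu_k-1}du,\\
c_k(x)&=\int_0^1\big[q_kc_{k-1}(\xi)+(1-u)a_{k-1}'(\xi)\big]\,\nu_ku^{\nu_k-1}du .
\end{aligned} \tag{9}$$
These functions solve
$$a_k+\frac{x-x_k}{\nu_k}a_k'=a_{k-1},\qquad c_k+\frac{x-x_k}{\nu_k}c_k'=q_kc_{k-1}+\frac{a_k'}{\nu_k}. \tag{10}$$

Each value $a_k(x)$ is an average of $\tilde g$. The values of $a_1',a_2',a_3'$ are integrals of $\tilde g'$ against positive measures of mass $0.6,\ 0.3,\ 0.1$. The same holds for $c_1,c_2,c_3$, with masses at most $0.4,\ 0.737,\ 0.972$.

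Set $b_k=c_k-e_ka_k$ and
$$f_1=a_1-b_1\sigma+0.007\,\sigma_+^2,\qquad f_2=a_2-b_2\sigma,\qquad f_3=a_3-b_3\sigma .$$
Expanding with (7), (8) and (10), we obtain
$$\begin{aligned}
\tilde g-D_1f_1&\ge(Q_1-0.007)\,\alpha^2,\\
\bar f_1-D_2f_2&\ge K_2(\alpha+\sigma)-Q_2\,\alpha\sigma+0.0083\,\sigma_+^2,\\
\bar f_2-D_3f_3&=K_3(\alpha+\sigma)-Q_3\,\alpha\sigma,\\
\bar f_3&=a_3+q_4b_3\alpha_4^*-\tfrac53q_4b_3(\alpha+\sigma).
\end{aligned} \tag{11}$$
Here
$$Q_k=\frac{\omega_kb_k'}{\nu_k}-p_kb_k,\qquad K_k=-\frac{2q_k}{k-1}c_{k-1}+\frac{a_k'}{\nu_k}+\theta_ka_{k-1},\qquad \theta_k=\frac{2q_ke_{k-1}}{k-1}-p_k ,$$
so that $\theta_2\approx0.9757$ and $\theta_3\approx1.0963$.

We choose $\lambda$ and $\mu$ so that
$$\mathcal A(g):=a_3(x_4)=0,\qquad\mathcal B(g):=a_3'(x_4)+q_4c_3(x_4)=0. \tag{12}$$
The next subsection shows that this is possible. Property (d) then follows, because $\alpha=\sigma=0$ on the simplices of $\Lambda$.

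### 5.4. Estimates for $g$

All numerical values below come from the stated recurrences and from one explicit polynomial of degree six. Differentiating (3) gives
$$(x+\phi)g'+2g=w\cdot(\rho^2-\mu),\qquad w=\Big(\frac{0.85}{1-x}\Big)^{5/2}. \tag{13}$$
As $\lambda$ varies, (3) runs through all solutions of (13).

*Step 1: an approximate solution.* Put $v=x-0.15$, $\mu_0=1.32353$, and
$$g_0=-0.001236+0.0169v+0.479v^2+0.826v^3+1.552v^4+2.61v^5+3.9v^6 .$$
We claim that the residual $\mathcal R=w(\rho^2-\mu_0)-(x+\phi)g_0'-2g_0$ satisfies
$$|\mathcal R|\le1.1\cdot10^{-4},\qquad|\mathcal R'|\le0.02\qquad\text{on }[0,x_*]. \tag{14}$$

We have $d(\rho^2)/dx=A/(1-x)$, where
$$A=\frac{\rho}{\tanh\rho}=\int_0^1\frac{du}{1-u^2\tanh^2\rho},\qquad \tanh^2\rho=\frac{x+\phi}{\phi^2}.$$
At $v=0$ we have $\rho^2=1.3509123$ and $A=A_0=1.4143468$. The Taylor coefficients $A_j$ of $A$ in $v$ obey
$$2(\phi+0.15)(j+1)A_{j+1}+(2j+1)A_j=\phi^2(0.85)^{-j-1}.$$
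This gives the coefficients of $w(\rho^2-\mu_0)$ through degree eight:
$$0.0273823,\ \ 1.744474,\ \ 6.31562,\ \ 15.16969,\ \ 30.1686,\ \ 53.752,\ \ 89.108,\ \ 140.37,\ \ 212.9 .$$
With $t=10v$, the corresponding Taylor polynomial of $10^5\mathcal R$ is
$$-2.55-0.03t+18.43t^2+6.37t^3-22.16t^4-5.89t^5+5.791t^6+1.404t^7+0.213t^8 .$$
On $[-1.5,1.55]$, allowing for rounding, its modulus is below $7$ and the modulus of its $t$-derivative is below $100$.

For the tail, the integral formula gives $0\le A_j\le A_0(0.85)^{-j}$. The same bound follows for the coefficients of $\rho^2$ of degree $j\ge1$. For $j\ge9$, the $j$-th coefficient of $\mathcal R$ therefore lies between $0$ and
$$0.57\,j\binom{j+3/2}{j}(0.85)^{-j}.$$
Summing for $|v|\le0.155$ bounds the tail by $4\cdot10^{-5}$ and its derivative by $0.003$. This proves (14).

*Step 2: the recursion for $g_0$.* The integrals (9) act termwise on powers of $x-x_k$. Starting from $g_0$, they give the following coefficients of $(x-x_k)^j$.

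| | $j=0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|
| $a_1'$ | −0.0523004 | 0.221441 | 0.21880 | 0.99355 | −1.0385 | 4.68 |
| $c_1$ | −0.0348670 | 0.088577 | 0.06251 | 0.22079 | −0.1888 | 0.72 |
| $a_2'$ | −0.0016702 | 0.127462 | 0.19485 | 0.3299 | 0.493 | 0.67 |
| $c_2$ | −0.0200703 | 0.133852 | 0.12985 | 0.1648 | 0.192 | 0.24 |
| $a_3'$ | 0.0025257 | 0.031542 | 0.03913 | 0.0541 | 0.065 | 0.05 |
| $c_3$ | −0.0061897 | 0.074484 | 0.05077 | 0.0491 | 0.046 | 0.03 |

The constants of integration are fixed by $a_k(x_k)=a_{k-1}(x_k)$:
$$a_1(0)=0.0048507,\qquad a_2(x_2)=-0.0002883,\qquad a_3(x_3)=-0.0001063 .$$
It follows that $|\mathcal A(g_0)|<10^{-6}$ and $|\mathcal B(g_0)|<5\cdot10^{-6}$.

Applying (9) to $x$ and to $x^2/2$ gives two further facts:

- $\mathcal A(g)$ is an average of $g$ over $[0,x_4]$, with mean abscissa $0.1255$.
- $\mathcal B(g)$ is $1.0984$ times an average of $g'$ over $[0,x_4]$, with mean abscissa $0.1237$.

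*Step 3: the exact solution.* Suppose that $g$ satisfies (12) and (13). Let $N=\max_{[0,x_*]}|g'-g_0'|$. The first condition in (12) gives
$$|g-g_0|\le10^{-6}+0.18N\qquad\text{on }[0,x_*].$$
Put $U=w/(x+\phi)$. By (13) and (14),
$$|g'-g_0'-(\mu_0-\mu)U|\le\eta:=\frac{1.12\cdot10^{-4}+0.36N}{\phi} .$$

The function $U$ is convex and increasing, with $U(0.123)>0.53$ and $U(x_*)<0.861$. The second condition in (12) and Jensen's inequality give
$$0.53\,|\mu-\mu_0|\le\eta+5\cdot10^{-6}.$$
Thus $N\le2.63\,\eta+10^{-5}$. Solving this inequality yields
$$N\le5\cdot10^{-4},\qquad|\mu-\mu_0|\le4\cdot10^{-4}. \tag{15}$$
The same estimates show that the homogeneous version of the $2\times2$ linear system (12) has only the zero solution. So $(\lambda,\mu)$ exists and is unique.

Differentiating (13), and using $w'<6$, gives $|g''-g_0''|<0.015$. Since $g_0''>0.516$ on $[0,x_*]$,
$$g''\ge\tfrac12\qquad\text{on }[0,x_*]. \tag{16}$$
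In particular $\tilde g$ is convex. The values of $g$ and $g'$ at $0.15$ then give $\tilde g\ge-0.002$.

*Step 4: enclosures.* By (15), the exact $a_k'$ and $c_k$ differ from those of Step 2 by at most $5\cdot10^{-4}$ times their masses. Now integrate, starting from $a_3(x_4)=0$. The error in $a_3$ is at most $3\cdot10^{-6}$ on $[x_3,x_*]$. On $[x_2,x_*]$, the errors in $a_2$ and $a_1$ are at most $1.4\cdot10^{-5}$ and $5.5\cdot10^{-5}$.

For $g_0$, with $\tau_k=x-x_k$, the table gives
$$\begin{aligned}
b_1&=-0.016579+0.13190\,\tau_2-0.0127\,\tau_2^2+0.042\,\tau_2^3,\\
b_2&=-0.019408+0.13769\,\tau_2-0.0165\,\tau_2^2+0.016\,\tau_2^3,\\
K_2&=\phantom{-}0.034849-0.15628\,\tau_2-0.0080\,\tau_2^2-0.075\,\tau_2^3,\\
b_3&=-0.005795+0.06510\,\tau_3-0.0078\,\tau_3^2,\\
K_3&=\phantom{-}0.016176-0.08898\,\tau_3-0.0109\,\tau_3^2 .
\end{aligned}$$
The formulas in $\tau_k$ hold on $[x_k,x_*]$. The omitted terms are below $10^{-5}$ for the $b$'s and below $3\cdot10^{-5}$ for the $K$'s.

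Adding the errors, the exact functions satisfy, on the same intervals,
$$\begin{gathered}
|b_1+0.0166-0.131\,\tau_2|\le0.00032,\qquad|b_2+0.0194-0.136\,\tau_2|\le0.0005,\\
|b_3+0.0058-0.0646\,\tau_3|\le0.00052,\qquad K_2\ge0.0128,\qquad K_3\ge0.009 .
\end{gathered} \tag{17}$$
In the same way we obtain the point values
$$\begin{gathered}
-0.088\le g'(0)\le-0.086,\qquad-0.0019\le a_2'(x_2)<0,\qquad a_3'(x_3)\le0.0026,\\
c_1(x_2)\le-0.0166,\qquad c_2(x_2)\le-0.0197,\qquad c_2(x_3)\le-0.0103,\\
a_1'(x_*)\le0.0675,\qquad a_2'(x_*)\le0.0201,\qquad a_3'(x_*)\le0.005,\\
a_1(x_*)\ge0.0034,\qquad a_2(x_*)\ge0.0008,\qquad a_3(x_*)\ge0.000144 .
\end{gathered} \tag{18}$$

### 5.5. Verification of (a), (b) and (c)

*Step 1: the signs of $Q_k$.* Since $\tilde g$ is convex, all $a_k'$ and $c_k$ are nondecreasing. On $[0,x_*]$, (9) and (16) give
$$c_1'\ge\tfrac3{35},\qquad c_2'\ge0.082,\qquad c_3'\ge0.038,\qquad a_3''\ge\tfrac1{70}. \tag{19}$$
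With (18), this shows that $b_k'=c_k'-e_ka_k'>0$ on $[0,x_*]$.

We also have $a_k'(0)<0$ for each $k$. For $k=3$ this follows from $a_3'(0)\le0.0026-x_3/70$. Hence $b_k'\ge0$ for $x<0$ as well.

By (17), $b_2$ and $b_3$ are negative at $x_*$, and so they are negative for all $x\le x_*$. Therefore $Q_2,Q_3\ge0$. On $[0,x_*]$,
$$Q_1\ge\tfrac23(0.695)\big(\tfrac3{35}-0.0675\big)-0.0013>0.0071 .$$
For $x<0$ we have $Q_1\ge-b_1(x_2)>0.016$.

*Step 2: the signs of $K_k$.* The range $x\ge x_k$ is covered by (17). For $x\le x_2$, use $\tilde g'\ge-0.088$, $\tilde g\ge-0.002$ and (18):
$$K_2\ge2.18(0.0166)-0.3(0.088)-0.002>0,$$
$$K_3\ge1.047(0.0197)-0.2(0.088)-0.0022>0 .$$
On $[x_2,x_3]$ we have $a_3'\ge\frac13a_2'(x_2)$, so
$$K_3\ge1.047(0.0103)-0.0013-0.0022>0 .$$

*Step 3: triangles and tetrahedra.* By (6) and (11), the first two inequalities in (b) hold whenever $\alpha\sigma\le0$. Otherwise $\alpha$ and $\sigma$ are both positive, so $x>x_k$.

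The expression $K_k(\alpha+\sigma)-Q_k\alpha\sigma$ is affine in $\alpha$ and nonnegative at $\alpha=0$. It therefore suffices to treat $\alpha=\alpha_k^*$, and we note that $\alpha_k^*\ge\tau_k$. At this value the expression equals
$$K_k\alpha_k^*-W_k\sigma,\qquad W_k=\frac{k+1}{k-1}\,q_kb_{k-1}-\frac{b_k}{\omega_k}.$$
Using (17), with $\omega_2\ge0.838$ and $\omega_3\ge0.909$,
$$W_2\le-0.0295+0.267\,\tau_2\le0.0064,\qquad W_3\le-0.014+0.214\,\tau_3\le0.0008 .$$

There is nothing to prove if $W_k\le0$. If $W_2>0$, then $\tau_2>0.11$. The second line of (11) is then at least
$$0.0014-0.0064\,\sigma+0.0083\,\sigma^2>0 .$$
If $W_3>0$, then $\tau_3>0.06$. Since $\sigma<0.55$ by (6), the third line of (11) is at least $0.00054-0.00044>0$.

*Step 4: 4-simplices.* Since $b_3<0$, it suffices to show that $\Theta=a_3+q_4b_3\alpha_4^*$ is nonnegative. With $\tau=x-x_4$,
$$\omega_4\Theta=(1-e_4\tau)\,a_3+q_4\tau c_3,\qquad 1-e_4\tau>0 .$$
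Put $\gamma=a_3'(x_4)\le0.005$. On $[0,x_*]$, (12) and (19) give
$$a_3\ge\gamma\tau,\qquad q_4\tau c_3\ge-\gamma\tau+0.038\,\tau^2 .$$
Hence $\omega_4\Theta\ge(0.038-e_4\gamma)\tau^2\ge0$.

For $x<0$, both $a_3$ and $b_3\alpha_4^*$ are nonincreasing, so $\Theta(x)\ge\Theta(0)$. This completes (b).

*Step 5: the value $x=x_*$.* Here $\alpha_2^*<0.161$ and $\alpha_3^*<0.076$. By (17),
$$0<b_1\le0.0013,\qquad-0.0017\le b_2<0,\qquad-0.00187\le b_3<0 .$$
By (6), $-\alpha_k^*\le\sigma<0.62$. Using (18),
$$\begin{aligned}
f_1&\ge0.0034-0.0013(0.62)>0,\\
f_2&\ge0.0008-0.0017(0.161)>0,\\
f_3&\ge0.000144-0.00187(0.076)>0 .
\end{aligned}$$
This proves (c).

*Step 6: segments.* We first show that $g\ge\tilde g$ on $(-\phi,0)$. Write $\Psi=w(\rho^2-\mu)$ and $x=-t$. By (13),
$$\frac{d}{dx}\big[(x+\phi)^2(g-\tilde g)\big]=(x+\phi)\big[\Psi(x)-\Psi(0)-3|g'(0)|\,t\big].$$
It is enough to show that the last bracket is nonpositive.

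By (15), $0.196<\mu-R^2<0.198$. So $\Psi<0$ for $x\le0$, and $|\Psi(0)|<0.132$. Since $3|g'(0)|>0.25$, this settles the case $t\ge0.6$.

For $t\le0.6$, we have $d(\rho^2)/dx\ge1/1.6$ on $[-t,0]$. Hence $\mu-\rho^2\ge(\mu-R^2)(1+3t)$, and
$$|\Psi(x)|\ge|\Psi(0)|\,\frac{1+3t}{(1+t)^{5/2}}\ge|\Psi(0)|\,(1+t)^{-1/2}\ge|\Psi(0)|-0.07\,t .$$
The bracket is again nonpositive.

By (3), $\tanh^4\!\rho\;g$ decreases on $(0,R]$ and increases on $[\rho_*,\infty)$. Both $g(0)$ and $g(x_*)$ are positive. This gives $\lambda>0$ and the second assertion of (a).

Finally, (11) and Step 1 give
$$g-D_1f_1\ge(g-\tilde g)+10^{-4}\alpha^2,\qquad\alpha=\frac{\cosh^2d}{\cosh^2R}-1 .$$
As $\rho\to0$, the product $\tanh^4\!\rho\,(g-\tilde g)$ tends to $C_0\lambda/(2\pi^2)>0$. For $\rho$ bounded away from zero, $\tanh^4\!\rho\;\alpha^2$ is at least a constant times $\min\{1,(d-R)^2\}$. This proves (a), and with it Lemma 3.2. ∎

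## 6. Concluding remarks and open problems

We have determined the ground state of the quadratic quantization energy in $\mathbb H^4$ at one density, and bounded the number of defects of any competitor at that density. No estimate on the number of faces was needed. The fact that the optimal cells have 120 facets is a consequence of the theorem.

The inequality is sharp because a regular simplex tiles $\mathbb H^4$ at exactly this density. Regular tetrahedra do not tile $\mathbb R^3$, so the argument does not decide Gersho's original conjecture. A Euclidean proof along these lines would also need to account for the angular mismatch around Delaunay edges.

In $\mathbb H^4$, two natural questions remain. Is $\Lambda$ optimal for every increasing function of the distance, as the hexagonal lattice is in the plane? And what structure do the optimal tessellations have at nearby densities?
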